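# Learning Mode Selection Accelerates Hybrid Split and Federated Learning by the Square Root of Its Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid split and federated learning (HSFL) trains some of $K$ devices in sequence and the rest in parallel. Its existing analysis scores a choice of learning modes by the number of sequential devices. This paper asks what an arbitrary rule $P$ for choosing those devices is worth to the best possible protocol. We define a number $s(P)$, the worst-case mean square root of the rule's effective sample size, by a convex program. For smooth convex local losses with global condition number $\kappa\ge K$, we prove that $\tilde O(\sqrt\kappa/(1+s(P)))$ rounds suffice. If the rule uses $M$ different sets, every protocol needs $\Omega(\sqrt\kappa/((1+s(P))\sqrt{\log MK}))$ rounds. This determines the round complexity, up to logarithms, for every rule with polynomially many sets. To the same precision, we find a delay-optimal rule among all rules and the best acceleration attainable with a given number of random bits.

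## I. Introduction

Federated learning (FL) [2] and split learning (SL) [3] let mobile devices train a common model while keeping their data. FL devices work simultaneously, so a round lasts as long as the slowest device. SL devices work in turn, so their delays add up, but each one benefits from the work of its predecessors.

HSFL [4] runs both modes within one round. Guo et al. [1] bound the error of an HSFL scheme and use the bound to select the modes. The selection enters their bound only through the number of SL devices. In a wireless network, however, the identities of these devices follow the channels. Static channels favor the same devices in every round, and shared shadowing admits or excludes whole groups. This raises three questions.

- **Q1:** Which property of a selection rule determines how many rounds the best protocol needs?
- **Q2:** Which rule minimizes the overall learning delay?
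- **Q3:** How much randomness does a good rule need?

We treat the rule as a survey design for estimating the global gradient. A good design yields a fast protocol. Conversely, any population on which the design estimates poorly can be turned into a learning problem that is hard for every protocol. Our answers, up to logarithmic factors, are as follows.

- **A1:** Every rule permits a speed-up of $1+s(P)$ over accelerated FL. For a rule with polynomially many sets, no protocol does better (Theorem 1).
- **A2:** For a suitable $m$, it is optimal to keep the $m$ slowest devices in FL mode and to put each other device in SL mode independently with probability $1/m$ (Theorems 2 and 3).
- **A3:** With $M$ candidate sets of size at most $S\le K/2$, the best speed-up is $\sqrt{1+\min\{S,SM/K\}}$ (Theorem 4).

Section II discusses earlier work, and Section III gives the model. Section IV states the main theorem. Section V designs the protocol and the optimal rule, Section VI compares rules, and Section VII concludes. The appendices prove the lower bounds.

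## II. Related Works

Two lines of work are relevant: frameworks that combine FL with SL, and optimization methods that sample devices.

### A. Split and Federated Learning Frameworks

SplitFed [5] combines model splitting with parallel training, while HSFL [4], [1] lets the two modes coexist. Li and Lyu [6] analyze sequential training on heterogeneous data. Recent work gives guarantees for resource allocation [7] and scheduling [8]. These studies fix the update rule, whereas Q1 concerns all update rules at once.

### B. Sampling-Based Optimization Methods

A parallel full gradient followed by sequential corrected steps is the pattern of SVRG [9] and its distributed versions [10], [11]. With $S$ independent uniform samples per full gradient, about $\sqrt{\kappa/S}$ full gradients suffice. See [12] for recent trade-offs of this kind. We do not claim that special case as new.

Accelerated methods with arbitrary sampling [13] evaluate the sampled set at a single point, so they do not exploit a sequential chain. Proximal methods with arbitrary sampling [14] solve a joint subproblem over the sampled set. The lower bounds of [15], [16] let the algorithm access whichever devices it wishes. To our knowledge, no earlier work gives matching bounds for a prescribed, arbitrarily correlated rule.

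Several of our tools are borrowed. Measuring variance only at a fixed target point is standard for proximal methods [14]. We handle random order by stability, as in [17]; see [18] for recent progress on random reshuffling. We also use step halving as in [19], the acceleration theorem of [20], and random rotations as in [15]. Worst-case mean estimation under a known sampling law was studied in [21]. The new elements are the characterization by $s(P)$, a protocol that needs only second moments of the weighted rule, and a hard instance built from directional monotonicity constraints.

## III. Learning Workflow and Delay Model

### A. Learning Workflow

A server and $K\ge2$ devices minimize
$$f(x)=\frac1K\sum_{k=1}^K f_k(x),\qquad x\in\mathbb R^d .$$
A *selection rule* $P$ is a distribution on subsets of $\{1,\dots,K\}$. Let $M$ be the number of sets with positive probability. In each round, an independent set $C\sim P$ is drawn and shown to the server. This covers any fixed function of channel states that are i.i.d. across rounds.

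Each device has one turn per round.

1. *FL devices*, those outside $C$, take their turns simultaneously. They may use all information from earlier rounds.
2. *SL devices*, those in $C$, take their turns in an order chosen by the server. They may also use what their predecessors found.
3. *The server* may process all answers in any way, with randomness.

In a turn, a device evaluates the value, gradient or proximal map of its own loss at adaptively chosen points. The number of evaluations may have any bound independent of $d$, so local steps are allowed. A protocol is *single-gradient* if each turn uses at most one gradient, as in [1]. All evaluations are exact.

Let $R^*(P)$ be the least number of rounds in which a protocol can guarantee
$$\mathbb E f(\hat x)-f^*\le\tfrac12\big(f(x_{\rm init})-f^*\big)$$
in every dimension, under the assumptions of Section IV. Repeating it $\lceil\log_2(1/\varepsilon)\rceil$ times gives relative error $\varepsilon$.

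### B. Learning Delay

As in [1], a round ends when both modes have finished. We hold bandwidths and cut layers fixed and idealize the FL delay as a constant $T^{\rm F}>0$. Number the devices so that their SL delays satisfy $T_1^{\rm S}\le\dots\le T_K^{\rm S}$. A round then lasts
$$T(C)=\max\Big\{T^{\rm F},\ \sum_{k\in C}T_k^{\rm S}\Big\}.$$
Only Theorem 3 uses this delay model.

## IV. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1.** Each $f_k$ is convex and $\ell$-smooth.

**Assumption 2.** The function $f$ is $\mu$-strongly convex, and $\kappa=\ell/\mu\ge K$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides powers of $\log K$ and $\log\kappa$. Nesterov's method [22] gives $R^*(P)=O(\sqrt\kappa)$ for every rule.

Let $\mathcal G=\{\Gamma\succeq0:\Gamma\mathbf 1=0,\ \operatorname{tr}\Gamma\le K\}$. These are the Gram matrices of vectors $\xi_1,\dots,\xi_K$ with mean zero and mean square at most one. Define the *effective sample size* of $C$ by
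$$\frac1{n_C(\Gamma)}=\min_c\ c^\top(I+\Gamma)c=\min_c\Big\{\|c\|^2+\Big\|\sum_kc_k\xi_k\Big\|^2\Big\},\tag{1}$$
where $c$ ranges over probability vectors supported on $C$. Set $n_\emptyset=0$. The right side is the mean squared error of the best weighted average when device $k$ reports the population mean with offset $\xi_k$ and independent unit noise. In particular, $n_C\le|C|$. Finally, put
$$s(P)=\min_{\Gamma\in\mathcal G}\ \mathbb E_{C\sim P}\sqrt{n_C(\Gamma)}.\tag{2}$$
This is a convex program, because (1) is concave in $\Gamma$ and $t\mapsto t^{-1/2}$ is convex and decreasing.

**Theorem 1.** *Under Assumptions 1 and 2, every rule satisfies*
$$\Omega\!\left(\frac{\sqrt\kappa}{(1+s(P))\sqrt{\log MK}}\right)\le R^*(P)\le O\!\left(\frac{\sqrt\kappa\,\log^{5/2}K\,\log\kappa}{1+s(P)}\right).$$

*Proof.* The upper bound is proved in Section V, and the lower bound in the appendices. ∎

**Remark 1.** Theorem 1 has three consequences.

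- Since $s(P)\le\mathbb E\sqrt{|C|}$, the chain length caps $s(P)$. It does not determine it, even together with each device's SL frequency (Section VI).
- A rule with polynomially many sets and small $s(P)$ cannot be rescued by random ordering, local steps or a different aggregation formula.
- The bounds agree up to polylogarithmic factors whenever $\log M$ is polylogarithmic in $K$. Theorem 2 covers independent selection, where $M$ can be exponential.

### B. Problem Formulation

Since $R^*$ depends on the whole rule, we optimize over rules:
$$\text{(P0)}\qquad\min_P\ R^*(P)\cdot\mathbb E_{C\sim P}\,T(C).$$
Section V-E solves (P0) up to logarithmic factors, with no restriction on $M$.

## V. Algorithm Design

We first outline the protocol. We then choose its weights, analyze one chain and one epoch, and solve (P0).

### A. Algorithm Sketch

Let $0<n\le K$. An *$(n,q)$-design* consists of a family $\mathcal C$ with $P(\mathcal C)=q>0$ and nonnegative weights $c=c(C)$ supported on $C$, such that for all vectors $g_1,\dots,g_K$,
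$$\mathbb E\Big[\big\|\textstyle\sum_kc_kg_k-\bar g\big\|^2\ \Big|\ C\in\mathcal C\Big]\le\dfrac{\sigma^2}n.\tag{3}$$
Here $\bar g=\frac1K\sum_kg_k$ and $\sigma^2=\frac1K\sum_k\|g_k\|^2$. Applying (3) to the indicator of device $k$ gives
$$\mathbb E[c_k^2\mid C\in\mathcal C]\le\frac2{nK}+\frac2{K^2}\le\frac4{nK}.\tag{4}$$

**Proposition 1.** *If $P$ has an $(n,q)$-design, then*
$$R^*(P)=O\big(q^{-1}\sqrt{\kappa/n}\,\log K\log\kappa\big).$$
*If all weights are at most $2/n$, a single-gradient protocol attains this bound.*

Set $\tau_0=n/(12000\ell)$ and $\Lambda=10/\tau_0$. If $\Lambda>\ell$, then $n=O(1)$ and Nesterov's method proves the proposition. We therefore assume $\Lambda\le\ell$.

An outer loop supplies a center $y$. Put $F_k=f_k+\frac\Lambda2\|\cdot-y\|^2$ and $F=\frac1K\sum_kF_k$. Each $F_k$ is convex and $2\ell$-smooth, and $F$ is $\Lambda$-strongly convex. We minimize $F$ by repeating Algorithm 1.

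> **Algorithm 1: One epoch from a model $u$**
> 1. Spend one round collecting every $\nabla F_k(u)$. Set $x_0=u$ and $i=0$.
> 2. While $\tau_i>1/(2\ell)$, wait for a round with $C\in\mathcal C$ and obtain $x_{i+1}$ from Algorithm 2 with input $(x_i,u,\tau_i)$. Set $\tau_{i+1}=\tau_i/2$ and increase $i$.
> 3. Return $x_i$.

> **Algorithm 2: One SL chain with input $(x,u,\tau)$**
> 1. Give each $k\in C$ an independent uniform time $t_k\in[0,1]$ and the step size $\alpha_k=2\tau c_k$.
> 2. Start from $w(0)=x$. Between these times, the server follows $\dot w=-2(\tau\nabla F(u)+w-x)$, which has a closed-form solution.
> 3. At time $t_k$, replace $w$ by $w-\Delta_k$, where
> $$\Delta_k=\begin{cases}\alpha_k\big(\nabla F_k(w)-\nabla F_k(u)\big),&2\ell\alpha_k\le1,\\ \alpha_k\big(\nabla F_k(w-\Delta_k)-\nabla F_k(u)\big),&\text{otherwise.}\end{cases}$$
> 4. Return $x^+=\int_0^1w(t)\,dt$.

The second case of Step 3 is one proximal evaluation. It never occurs when $c_k\le2/n$.

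### B. Weight Optimization

**Lemma 1.** *If $s=s(P)\ge2$, then $P$ has an $(n,q)$-design with $q\sqrt n\ge s/(4J)^{3/2}$, where $J=\log_2(2K)$.*

*Proof.* Let $\Gamma^*$ attain (2), put $v=\sqrt{n_C(\Gamma^*)}$, and let $c$ attain (1) at $\Gamma^*$. Take $c=0$ for the empty set. The minimizer in (1) is unique, so by Danskin's theorem the gradient of (1) in $\Gamma$ is $cc^\top$. First-order optimality of $\Gamma^*$ gives, for all $\Gamma\in\mathcal G$,
$$\mathbb E[v^3c^\top\Gamma c]\le\mathbb E[v^3c^\top\Gamma^*c]\le\mathbb E v=s.\tag{5}$$

We have $v\le\sqrt K$ and $\mathbb E[v\mathbf 1_{v\ge1}]\ge s-1\ge s/2$. Hence one of at most $J$ dyadic classes $\mathcal C=\{V\le v<2V\}$, with $1\le V\le\sqrt K$, has probability $q$ satisfying $qV\ge s/(4J)$.

Put $n=qV^3/s$. Since $qV\le s$, we have $n\le K$. Applying (5) to the Gram matrix of $(g_k-\bar g)/\sigma$ yields (3). Finally, $q\sqrt n=(qV)^{3/2}/\sqrt s\ge s/(4J)^{3/2}$. ∎

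### C. Analysis of One SL Chain

Inequality (3) applies only to vectors fixed before $C$ is drawn. It cannot be used at the iterates, since the first few devices may reveal all of $C$. We therefore use it at a single point, the proximal point of the global loss.

**Lemma 2.** *Let $p$ minimize $F+\|\cdot-x\|^2/(2\tau)$, and let $g_k=\nabla F_k(p)-\nabla F_k(u)$. Then Algorithm 2 satisfies*
$$\mathbb E\|x^+-p\|^2\le\tfrac12\|x-p\|^2+73\,\tau^2\sigma^2/n .$$

*Proof.* Condition on $C$ and write $e=w-p$. Since $\tau\nabla F(p)=x-p$, the motion between jumps is $\dot e=2(\tau\bar g-e)$.

Just before the jump of device $k$,
$$\langle\Delta_k-\alpha_kg_k,e\rangle\ge\|\Delta_k\|^2-2\alpha_k\|g_k\|\|\Delta_k\|.$$
Indeed, in the first case of Step 3, cocoercivity bounds the left side below by $\|\Delta_k-\alpha_kg_k\|^2$. In the second, monotonicity bounds it below by $\langle\Delta_k-\alpha_kg_k,\Delta_k\rangle$. Thus the jump changes $\|e\|^2$ by at most
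$$-2\alpha_k\langle g_k,e(t_k-)\rangle-\|\Delta_k\|^2+4\alpha_k\|g_k\|\|\Delta_k\|.\tag{6}$$

Let $w^{(k)}$ be the path with device $k$ omitted. It is independent of $t_k$ and agrees with $w$ before $t_k$. The drift and all jumps are nonexpansive, so $\|w^{(k)}(t)-w(t)\|\le\|\Delta_k\|$ for all $t$. Therefore
$$\begin{aligned}\mathbb E\langle g_k,e(t_k-)\rangle&=\int_0^1\mathbb E\langle g_k,w^{(k)}(t)-p\rangle\,dt\\&\ge\int_0^1\mathbb E\langle g_k,e(t)\rangle\,dt-\|g_k\|\,\mathbb E\|\Delta_k\|.\end{aligned}$$

Insert this in (6), use $-a^2+6ab\le9b^2$, and add the drift. With $\zeta=\bar g-\sum_kc_kg_k$ and $E=\int_0^1\mathbb E\|e\|^2dt$, we obtain
$$4E\le\|x-p\|^2+4\tau\int_0^1\mathbb E\langle\zeta,e\rangle\,dt+36\tau^2\sum_kc_k^2\|g_k\|^2.$$
The middle term is at most $2E+2\tau^2\|\zeta\|^2$. By Jensen's inequality,
$$\mathbb E\|x^+-p\|^2\le E\le\tfrac12\|x-p\|^2+\tau^2\|\zeta\|^2+18\tau^2\sum_kc_k^2\|g_k\|^2.$$
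Averaging over $C$ with (3) and (4) completes the proof. ∎

### D. Step Halving and Acceleration

Lemma 2 controls distance, but the chain may overfit $C$ and leave a large global loss. Halving the step removes this defect. Write $\mathcal E=F-\min F$.

**Lemma 3.** *The output $u^+$ of Algorithm 1 satisfies $\mathbb E\,\mathcal E(u^+)\le\frac34\mathcal E(u)$.*

*Proof.* Let $p_i$ attain
$$\Psi_i=\min_p\Big\{\mathcal E(p)+\frac{\|p-x_i\|^2}{2\tau_i}\Big\}.$$
If $x^*$ minimizes $F$, smoothness and convexity give $\frac1K\sum_k\|\nabla F_k(x)-\nabla F_k(x^*)\|^2\le4\ell\,\mathcal E(x)$. Hence in step $i$ we have $\sigma^2\le8\ell(\Psi_i+\mathcal E(u))$.

Also $\Psi_{i+1}\le\mathcal E(p_i)+\|x_{i+1}-p_i\|^2/\tau_i$. Lemma 2 now gives
$$\mathbb E[\Psi_{i+1}+\mathcal E(u)\mid x_i]\le\Big(1+\frac{584\,\ell\tau_i}n\Big)\big(\Psi_i+\mathcal E(u)\big).$$
The product of these factors is at most $e^{0.1}$. Strong convexity gives $\Psi_0\le\|u-x^*\|^2/(2\tau_0)\le\mathcal E(u)/10$. At the last index $I$, therefore,
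$$\mathbb E\Psi_I\le(1.1e^{0.1}-1)\mathcal E(u)\le\mathcal E(u)/4.$$
Since $\nabla F(p_I)=(x_I-p_I)/\tau_I$ and $\ell\le1/(2\tau_I)$, smoothness yields
$$\mathcal E(x_I)\le\mathcal E(p_I)+(1/\tau_I+\ell)\|x_I-p_I\|^2\le3\Psi_I.\qquad∎$$

*Proof of Proposition 1.* We use the following theorem of Frostig et al. [20]. Let $f$ be $\mu$-strongly convex and $\Lambda\ge2\mu$. Suppose that, for any $y$, a routine started at $y$ reduces the expected gap of $f+\frac\Lambda2\|\cdot-y\|^2$ by the factor $4((2\Lambda+\mu)/\mu)^{3/2}$. Then $O(\sqrt{\Lambda/\mu})$ calls reduce the expected gap of $f$ by the factor four.

Here $\Lambda\ge2\mu$ because $n\le K\le\kappa$. By Lemma 3, each call takes $O(\log\kappa)$ epochs. Each epoch takes $O(q^{-1}\log K)$ rounds in expectation. Stop after four times the expected total, and return $x_{\rm init}$ if the run is unfinished. By Markov's inequality, the expected relative gap is at most $\frac14+\frac14$. ∎

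Lemma 1 and Proposition 1 prove the upper bound of Theorem 1 when $s(P)\ge2$. Nesterov's method covers $s(P)<2$.

### E. Learning Mode Selection Design

Let $\pi_k=P(k\in C)$ be the SL frequency of device $k$. Let $m(P)\ge1$ be the largest number of devices whose frequencies sum to at most one.

**Theorem 2.** *Every rule satisfies $R^*(P)=\Omega(\sqrt{\kappa\,m(P)/K})$. If the events $\{k\in C\}$ have pairwise nonpositive covariances, a single-gradient protocol matches this bound within $O(\log K\log\kappa)$.*

*Proof.* The lower bound is in Appendix B. For the upper bound, write $m=m(P)$ and give weight zero to the $m$ least frequent devices. Every other device has $\pi_k>1/(m+1)$ and receives weight $c_k=\mathbf 1_{k\in C}/(K\pi_k)$.

By Cauchy–Schwarz, the squared bias in (3) is at most $mK^{-2}\sum\|g_k\|^2$, summed over the omitted devices. The covariance matrix $A$ of the indicators is positive semidefinite with nonpositive off-diagonal entries. Testing it on the vector $(\|z_k\|)_k$ shows that $\sum_{k,l}A_{kl}\langle z_k,z_l\rangle\le2\sum_kA_{kk}\|z_k\|^2$. The variance is therefore at most $2(m+1)K^{-2}\sum\|g_k\|^2$, summed over the other devices.

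This is an $(n,1)$-design with $n=K/(2m+2)$ and $c_k\le1/n$. Apply Proposition 1. ∎

**Theorem 3.** *For $1\le m\le K$, let*
$$\Phi(m)=\sqrt{\frac{\kappa m}K}\Big(T^{\rm F}+\frac1m\sum_{k\le K-m}T_k^{\rm S}\Big).$$
*The value of (P0) is $\Omega(\min_m\Phi(m))$. The rule that selects each of the $K-m$ fastest devices independently with probability $1/m$ attains delay $O(\Phi(m)\log K\log\kappa)$ with a single-gradient protocol.*

*Proof.* A rule with $m(P)=m$ gives at least $K-m$ devices a frequency above $1/(2m)$. Hence
$$\mathbb E T(C)\ge\max\Big\{T^{\rm F},\ \frac1{2m}\sum_{k\le K-m}T_k^{\rm S}\Big\}.$$
The stated rule has $m(P)\le2m$ and $\mathbb E T(C)\le T^{\rm F}+\frac1m\sum_{k\le K-m}T_k^{\rm S}$. Both claims follow from Theorem 2. ∎

**Remark 2.** A fixed SL set of size $S\ge1$ has $m(P)=K-S+1$. It gives only a constant-factor saving in rounds unless it contains almost all devices. For example, if every $T_k^{\rm S}$ equals $T^{\rm F}/\sqrt K$, every fixed set has delay $\Omega(\sqrt\kappa\,T^{\rm F})$. Theorem 3 attains $\tilde O(\sqrt\kappa\,T^{\rm F}/K^{1/4})$.

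## VI. Comparison of Selection Rules

This section compares rules analytically. We first quantify the value of randomness and then give explicit examples.

### A. Impact of the Number of Candidate Sets

**Theorem 4.** *Let $1\le S\le K/2$. Among rules with at most $M$ sets, each of size at most $S$,*
$$\min_PR^*(P)=\tilde\Theta\left(\sqrt{\frac{\kappa}{1+\min\{S,\ SM/K\}}}\right).$$
*A single-gradient protocol attains the upper bound.*

*Proof.* Every such rule has $m(P)\ge\lfloor K/S\rfloor$, so Theorem 2 gives the lower bound when $M>K$.

For $M\le K$, give $\xi_k$ one coordinate for each nonempty candidate set:
$$\xi_{k,C}=\frac{\mathbf 1_{k\in C}-\beta_C}{\sqrt{M\beta_C(1-\beta_C)}},\qquad\beta_C=\frac{|C|}K.$$
The Gram matrix lies in $\mathcal G$. Every weighted average over $C$ has $C$-coordinate $\sqrt{(1-\beta_C)/(M\beta_C)}$. Thus $n_C\le2SM/K$, and Theorem 1 gives the lower bound.

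For the upper bound, draw $M$ independent uniform $S$-subsets $C_j$, and put $X_j=\sqrt K(\mathbf 1_{C_j}/S-\mathbf 1/K)$. Then $\|X_j\|^2\le K/S$ and $\mathbb E X_jX_j^\top\preceq I/S$.

For independent positive semidefinite $K\times K$ matrices of norm at most $L$, the matrix Chernoff bound [23, Theorem 5.1.1] says that their sum $Y$ satisfies $\mathbb E\|Y\|\le(e-1)\|\mathbb EY\|+L\log K$. Hence, for some draw, choosing $j$ uniformly and using weights $1/S$ gives an $(n,1)$-design with
$$\frac1n=\frac2S+\frac{K\log K}{SM}.$$
Use the better of Proposition 1 and Nesterov's method. ∎

Up to logarithmic factors overall, the first $\log_2(K/S)$ random bits spent on each selection give no gain. Each further bit saves a factor $\sqrt2$ in rounds, until $\log_2K$ bits are spent.

### B. Rules with Equal Chain Length

Let $K=S^2$ with $S$ prime, and identify the devices with the plane $\mathbb F_S^2$. Fix $j$ of its $S+1$ directions, and select a uniform line in one of them.

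On mean-zero functions, averaging along lines in different directions gives mutually orthogonal projections. The weights $1/S$ therefore form a $(j,1)$-design. Since $M=jS$, Proposition 1 and Theorem 4 give matching bounds. Theorem 2 gives the other two rows below.

| Rule, each with $S=\sqrt K$ SL devices | SL frequencies | Rounds |
|---|---|---|
| Fixed set | $0$ or $1$ | $\Theta(\sqrt\kappa)$ |
| Uniform line in one of $j$ directions | $1/S$ | $\tilde\Theta(\sqrt{\kappa/j})$ |
| Uniform $S$-subset | $1/S$ | $\tilde\Theta(\sqrt{\kappa/S})$ |

All the line rules have the same chain length and the same frequencies. Their speed-ups nevertheless range from $1$ to $K^{1/4}$.

## VII. Conclusions

We have shown that the effective sample size of a mode selection rule governs how much it can accelerate HSFL. The characterization is tight up to logarithms for every rule with polynomially many sets. We have also obtained a near-optimal rule for the overall delay and the trade-off between random bits and rounds.

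The results assume convex losses, exact evaluations and i.i.d. selections. Two points remain open: whether the factor $\sqrt{\log M}$ can be removed for all rules, and whether the general upper bound needs proximal steps. Neither affects Theorems 2–4.

## Appendix A: The Hard Instance

Let $\xi_1,\dots,\xi_K\in\mathbb Q^r$ have mean zero and mean square at most four. For a finite nonempty set $\mathcal U$ of unit vectors, put
$$B=2+\sqrt{2\log(8|\mathcal U|)},\qquad\mathcal Z=\{z:|\langle u,z\rangle|\le B\text{ for all }u\in\mathcal U\}.$$
A *move* of device $k$ goes from $(t,z)$ to $(t+\theta,z+\theta\xi_k)$, where $\theta\ge0$ and both points lie in $\mathbb R\times\mathcal Z$.

**Lemma 4.** *Suppose $D(C)\ge1$ bounds the increase of $t$ under any single move, and under any sequence of moves by distinct devices of $C$. Then $R^*(P)\ge\sqrt\kappa/(440\,\mathbb ED(C))$.*

In the construction, the model encodes a function of $(t,z)$, and device $k$ penalizes its decrease along $(1,\xi_k)$. These directions average to $(1,0)$, so a good model must extend far in $t$. A protocol can discover new coordinates only through moves.

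*Proof.* Put $H=\sqrt\kappa/110$. At least one round is always needed, so we may assume $H\ge2$.

**Step 1: A test function.** Let $\gamma$ be the standard Gaussian density on $\mathbb R^r$. By a union bound, $\{z:\max_{u}|\langle u,z\rangle|\le B-2\}$ has Gaussian measure at least $3/4$. Choose a compact subset $\mathcal Z_0$ of measure at least $1/2$, and let $\mathcal Z_1\subset\mathcal Z$ be its closed $2$-neighborhood. Take a smooth $\chi:\mathbb R^r\to[0,1]$ that equals one on $\mathcal Z_0$, is supported in the interior of $\mathcal Z_1$, and has $\|\nabla\chi\|\le1$.

Let $b(t)$ equal $\sin^2(\pi t/2H)$ on $[0,H]$, one on $[H,2H]$, $b(3H-t)$ on $[2H,3H]$, and zero elsewhere. Then $|b'|\le1$. The function $\psi(t,z)=b(t)\chi(z)\gamma(z)$ is nonnegative, continuously differentiable and compactly supported.

**Step 2: Discretization.** Let $N$ be a common denominator of the $\xi_k$. For small $h>0$, let $X$ be the set of points of $(h/N)\mathbb Z^{1+r}$ in $[0,4H]\times\mathcal Z_1$. Give $v=(t,z)$ the mass $\nu_v=(h/N)^{1+r}\gamma(z)$, and equip $\mathbb R^X$ with $\langle\phi,\phi'\rangle=\sum_v\nu_v\phi_v\phi'_v$.

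A *$k$-edge* goes from $v$ to $v+h(1,\xi_k)$ when both points are in $X$. For small $h$, every lattice point in the support of $\psi$ has such an edge for each $k$. Define
$$G_k(v)=\frac{\psi(v)-\psi(v-h(1,\xi_k))}{h\gamma(z)},\qquad a_v=b'(t)\chi(z)\mathbf 1_{t\le H}.$$
Summation by parts gives
$$\langle G_k,\phi\rangle=\frac{(h/N)^{1+r}}h\sum_{k\text{-edges }v\to v'}\psi(v)(\phi_v-\phi_{v'}).\tag{7}$$

As $h\to0$, $G_k$ converges uniformly to $b'\chi+b\langle\xi_k,\nabla\chi-\chi z\rangle$. The squared norm of this limit in $L^2(dt\,\gamma\,dz)$ is at most $3H(1+2\|\xi_k\|)^2$. Since $\sum_k\xi_k=0$, we get
$$\frac1K\sum_k\|G_k\|^2\le75H+o(1),\qquad\max_{v:\,t\le2H}\Big|\frac1K\sum_kG_k(v)-a_v\Big|=o(1).\tag{8}$$
Moreover, $\|a\|$ stays bounded, $\langle a,\mathbf 1\rangle\ge\frac12-o(1)$, and $\|\mathbf 1\|^2\le4H+o(1)$.

**Step 3: The losses.** Let $U:\mathbb R^X\to\mathbb R^d$ be a uniformly random linear isometry, and write $\phi(x)=U^*x$. For $\delta>0$, let $\mathcal K_k$ be the convex set defined by
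$$\|x\|\le2\|a\|,\qquad\phi_v(x)\ge-\delta\ \ (v\in X),\qquad\phi_v(x)-\phi_{v'}(x)\le2\delta\ \ (k\text{-edges }v\to v').$$
Take $x_{\rm init}=0$ and
$$f_k(x)=\frac{\ell-\mu}2\operatorname{dist}(x,\mathcal K_k)^2+\frac\mu2\|x\|^2-\mu\langle Ua,x\rangle.$$
Assumptions 1 and 2 hold, and $f(0)=0$. The point $U\mathbf 1\,\langle a,\mathbf 1\rangle/\|\mathbf 1\|^2$ lies in every $\mathcal K_k$. For small $h$, this gives $f^*\le-\mu/(33H)$.

Call $x$ *poor* if $\|x\|>2\|a\|$, or if $|\phi_v(x)|\le\delta$ for all $v$ with $t>2H$. If $\|x\|>2\|a\|$, then $f(x)\ge0$. For any other poor $x$, apply (7) to its projections on the sets $\mathcal K_k$ and use (8) to get
$$\langle Ua,x\rangle\le\frac1K\sum_k\|G_k\|\operatorname{dist}(x,\mathcal K_k)+o(1).$$
The error tends to zero uniformly in such $x$ when $h$ is taken small and $\delta$ is then taken small. Since $\ell-\mu\ge\ell/2$, completing the square gives
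$$f(x)\ge-\frac{\mu^2}{\ell K}\sum_k\|G_k\|^2-o(1)\ge-\frac{76\mu H}\kappa\ge\frac{f^*}4.$$
Fix such $h$ and $\delta$. Every poor point then has relative gap at least $3/4$.

**Step 4: What a protocol can discover.** Given $Ua$, a value, gradient or proximal evaluation of $f_k$ is determined by one projection onto $\mathcal K_k$. We compare the real run with a simulated one.

Initially, the points with $t\le H$ are *revealed*, and $U$ on these coordinates determines $Ua$. For a turn of device $k$, take the points revealed in earlier rounds and, in SL mode, by its predecessors. Reveal their forward closure $Y$ under $k$-edges. Answer all queries of the turn by projecting onto the larger set $\mathcal K_k^Y$, which keeps the ball and only the constraints whose coordinates all lie in $Y$.

Each simulated projection $y$ depends only on the selections, the protocol's coins, and $U$ on the coordinates in $Y$. Conditionally on these, every other column of $U$ has a uniform direction orthogonal to the revealed columns. Thus, for $v\notin Y$,
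$$\mathbb E\,\phi_v(y)^2\le\frac{4\|a\|^2}{\nu_v(d-|X|)}.$$
The number of queries is bounded independently of $d$. For large $d$, with probability at least $0.95$, every such $y$ therefore has $|\phi_v(y)|\le\delta$ for all $v\notin Y$. We include in this event the same property for the output, if its norm is at most $2\|a\|$.

On this event, each $y$ has $\phi(y)\ge-\delta$ everywhere. An omitted edge starts outside $Y$, so its constraint holds too. Hence $y\in\mathcal K_k$, so $y$ is the true projection, and the two runs coincide.

**Step 5: Counting rounds.** A forward closure under $k$-edges consists of single moves of device $k$. A round therefore raises the largest revealed $t$ by at most $D(C)$. If $R\le H/(4\mathbb ED)$, Markov's inequality shows that no point with $t>2H$ is revealed, with probability at least $3/4$.

The output is then poor with probability at least $0.7$, so its expected relative gap is at least $0.525$. The same holds for some fixed $U$. ∎

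## Appendix B: Lower Bounds of Theorems 1 and 2

**Theorem 1.** Write a minimizer of (2) as the Gram matrix of vectors $\xi_k$. By continuity, perturb them to rational vectors with mean zero, mean square at most two, and $\mathbb E\sqrt{n_C}\le s(P)+1$. With new orthonormal coordinates $e_2,\dots,e_K$, put
$$\xi'_k=(\xi_k,e_k)\quad(k\ge2),\qquad\xi'_1=\Big(\xi_1,-\sum_{k\ge2}e_k\Big).$$
These vectors have mean zero, mean square at most four, and norms at least one.

When $C\setminus\{1\}$ is nonempty, let $p_C$ be the point of least norm in the convex hull of $\{\xi'_k:k\in C\setminus\{1\}\}$. By (1), $\|p_C\|\ge n_C^{-1/2}$. The unit vector $u_C=p_C/\|p_C\|$ thus satisfies
$$\langle u_C,\xi'_k\rangle\ge n_C^{-1/2}\qquad\text{for all }k\in C\setminus\{1\}.$$

Let $\mathcal U$ consist of these $u_C$, for $C$ in the support of $P$, and the vectors $\xi'_k/\|\xi'_k\|$. Then $|\mathcal U|\le M+K$. The set $\mathcal Z$ has width at most $2B$ in each of these directions. So a single move raises $t$ by at most $2B$, and any sequence of moves from $C\setminus\{1\}$ raises it by at most $2B\sqrt{n_C}$.

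Device 1 moves at most once in a chain, so we may take $D(C)=2B(1+2\sqrt{n_C})$. Then $\mathbb ED=O((1+s(P))\sqrt{\log MK})$, and Lemma 4 applies. ∎

**Theorem 2.** Let $A$ consist of the $\min\{m(P),\lfloor K/2\rfloor\}$ least frequent devices, and put $\beta=|A|/K$. Then $m(P)/(3K)\le\beta\le1/2$ and $\mathbb E|C\cap A|\le1$.

Take scalars $\xi_k=\lambda(\mathbf 1_{k\in A}-\beta)$ with rational $\lambda\in[\beta^{-1/2},2\beta^{-1/2}]$, and let $\mathcal U=\{1\}$. These have mean zero, mean square at most four, and $|\xi_k|\ge\sqrt\beta$. A run of moves of one sign raises $t$ by at most $2B/\sqrt\beta$. A chain contains at most $2|C\cap A|+1$ maximal runs. Lemma 4 therefore applies with $\mathbb ED\le6B/\sqrt\beta$, where $B$ is an absolute constant. ∎
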